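\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\rk}{\operatorname{rk}}
\setlist[enumerate]{label=(\arabic*)}

\title{Depth-Bounds for Maxout Networks\\ via the Walls of a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two hidden ReLU layers compute the maximum of $d$ numbers, whereas networks that conform with the braid fan need $\Omega(\log\log d)$ layers. We show that the lower bound depends neither on the braid fan, nor on a fan shared by all neurons, nor on the ReLU activation. Suppose that every neuron of a maxout network has rank at most $q$ and bends along at most $M$ hyperplanes near any one point. The hyperplanes may differ from neuron to neuron, and the width and the real weights are arbitrary. If the network has $\ell$ hidden layers and computes the maximum of $d$ numbers, then $d\le(2q\log_2 4M)^{2\cdot 5^\ell}$. Hence bounded depth requires a single neuron with polynomial rank or with $2^{d^{\Omega(1)}}$ walls through one point. Conversely, either of these two resources suffices. The proof combines a random localization in the Varchenko--Gel'fand ring with a binary search along line segments.
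\end{abstract}

\section{Introduction}

Networks of ReLU or maxout neurons compute exactly the continuous piecewise linear (CPWL) functions \citep{arora,maxout}. Each CPWL function on $\R^d$ is a signed sum of maxima of $d+1$ affine functions \citep{wangsun}, so the depth needed for exact representations is governed by the maximum function. A binary tree computes it in logarithmic depth, and \citet{hertrich} conjectured that the tree is optimal. \citet{bakaev} refuted the conjecture, and \citet{ruess} lowered the depth further. Finally, \citet{brunck} proved that two hidden layers always suffice; see also \citet{zimmermann}.

The collapse to two layers contrasts with two kinds of lower bounds. The first kind restricts the weights. Integer weights, and more generally weights whose denominators avoid a fixed prime, force logarithmic depth \citep{haase,averkov}. These results identify an arithmetic resource that every shallow rational network has to use.

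The second kind restricts where neurons bend. A network conforms with the braid fan if all breakpoints of all neurons lie on hyperplanes $x_i=x_j$. Extending a computational result of \citet{hertrich}, \citet{grillo} proved that such ReLU networks need $\Omega(\log\log d)$ hidden layers for the maximum of $d$ numbers. Their proof translates functions on the braid fan into set functions, and so it stops applying once one more hyperplane is admitted. They proposed other fans as the route to more general bounds, and they named the power of max-pooling layers as a motivation. This leads to the question studied here: which geometric resource does every shallow network have to use?

\paragraph{Our contributions}
We show that the resource can be found inside one neuron. In Section~\ref{sec:walls} we define the \emph{wall number} of a neuron. It counts the hyperplanes along which the preactivations and the output of that neuron bend near a single point. Our main result, Theorem~\ref{thm:main}, says that a network for $\max\{x_1,\dots,x_d\}$ with ranks at most $q$ and wall numbers at most $M$ has at least
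\[
\log_5\frac{\log d}{2\log(2q\log 4M)}
\]
hidden layers. Logarithms without a subscript have base $2$. There are three consequences.

First, the $\Omega(\log\log d)$ bound holds for every fan with polynomially or quasi-polynomially many hyperplanes, and it persists when each neuron chooses its own fan. The second step changes the nature of the model. Networks conforming with one fan compute a finite-dimensional space of functions, while networks with wall numbers $O(d^2)$ compute all CPWL functions. They may use any number of hyperplanes and normal directions in total, so no restriction of the input can be expected to simplify all neurons at once.

Second, the bound holds for maxout neurons of rank up to $2^{(\log d)^{0.99}}$. As far as we know, this is new even for rank $3$ on the braid fan. It does not follow by splitting a neuron into pairwise maxima, because those may bend where the full maximum does not.

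Third, we obtain a necessary and sufficient condition. For $q\ge2$ and $M\ge\binom d2$, the maximum has networks of bounded depth if and only if $q\log M\ge d^{\Omega(1)}$ (Corollary~\ref{cor:iff}).

The proof tracks a coordinate-free invariant, the \emph{order}, which does not increase under linear combinations. We show that one neuron increases it only polynomially. Section~\ref{sec:sparse} constructs, for the neuron at hand, coordinates in which each of its walls involves $O(\log M)$ variables. Section~\ref{sec:regions} analyzes maxima with such sparse walls. Section~\ref{sec:bound} combines the two steps.

\paragraph{Further Related Work}
The closest work is \citet{grillo}. From it we take the layer-by-layer strategy, the use of alternating sums over Boolean lattices, and the idea that a small positive and a small negative witness together force a function to vanish on a large subcube, which lowers its degree on all parallel subcubes. That idea is also akin to the Nisan--Smolensky bound on decision tree depth; see \citet{buhrman}. On the braid fan, the witnesses are minimal sets in the support of a set function. No such sets are available for general walls, and most of Section~\ref{sec:regions} serves to replace them.

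The order is the degree filtration of \citet{vg}, applied to gradients. Related flag invariants of gradients were used by \citet{koutschan} to determine the smallest arity of maxima needed to express a CPWL function. Our random localization is modeled on random restrictions of circuits \citep{fss}. Lower bounds on the width at fixed depth are proved by \citet{safranmax,safranlayer}. Here the width is unrestricted.

\section{Preliminaries}

Appendix~\ref{sec:notation} collects the notation. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Arrangements and CPWL functions}
An \emph{arrangement} $\HH$ is a finite set of affine hyperplanes in $\R^d$. Its \emph{chambers} are the components of the complement. Its \emph{faces} are the maximal sets on which the defining affine functions have constant signs in $\{-,0,+\}$. We write $\HH_p$ for the set of hyperplanes through $p$, and $\rk\HH_p$ for the dimension of the span of their normals. The orthogonal complement of that span is $L_p$.

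A continuous function is \emph{compatible} with $\HH$ if it is affine on each chamber, and it is \emph{CPWL} if it is compatible with some arrangement. The \emph{localization} of a CPWL function $f$ at $p$ is the positively homogeneous function $f_p$ with $f(p+x)=f(p)+f_p(x)$ for small $x$.

\paragraph{Neural networks}
A \emph{maxout neuron of rank $q$} computes $g=\max\{f_1,\dots,f_q\}$. Its \emph{preactivations} $f_1,\dots,f_q$ are affine functions of the input and of the neurons in earlier layers. We regard $g$ and the $f_i$ as functions on the input space $\R^d$. The \emph{winner set} at $x$ is $W(x)=\{i: f_i(x)=g(x)\}$. A ReLU neuron is the case $g=\max\{0,f\}$. A \emph{network} consists of $\ell$ hidden layers of neurons, followed by an affine output map.

\paragraph{The order of a function}
A \emph{step function} is a function that is constant on the chambers of some arrangement. We disregard its values on finitely many hyperplanes. Its localization is $\varphi_p(x)=\lim_{\varepsilon\downarrow0}\varphi(p+\varepsilon x)$. For a hyperplane $H$, let $\theta_H$ be the indicator function of one of its sides, and put $\theta_S=\prod_{H\in S}\theta_H$.

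\begin{definition}
The \emph{order} $\ord\varphi$ of a step function is the least $k\ge0$ such that $\varphi$ is a polynomial of degree at most $k$ in finitely many functions $\theta_H$. The order of a CPWL function is the largest order of its partial derivatives.
\end{definition}

Affine functions have order $0$, and the functions of order at most $k$ form a vector space.

Fix a linear ordering of $\HH$. A \emph{circuit} is a minimal subset with nonempty intersection and linearly dependent normals. Deleting its first element gives a \emph{broken circuit}. An \emph{nbc set} is a subset with nonempty intersection that contains no broken circuit. In particular, its normals are independent. We use the following classical result; see \citet{dorpalen} for a recent treatment.

\begin{theorem}[\citealp{vg}]\label{thm:vg}
The functions $\theta_S$, for $S$ an nbc set, form a basis of the functions that are constant on the chambers of $\HH$. Those with $|S|\le k$ span all polynomials of degree at most $k$ in the $\theta_H$ with $H\in\HH$.
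\end{theorem}

It follows that the order can be read off from any suitable arrangement, and that it is a local quantity.

\begin{lemma}\label{lem:order}
Let $\varphi$ be constant on the chambers of $\HH$, and let $n=\ord\varphi$.
\begin{enumerate}
\item The function $\varphi$ is a polynomial of degree at most $n$ in the $\theta_H$ with $H\in\HH$.
\item For every $p$, we have $\ord\varphi_p\le\min\{n,\rk\HH_p\}$.
\item There is a point $p$ with $\ord\varphi_p=\rk\HH_p=n$.
\end{enumerate}
Moreover, $\max\{x_1,\dots,x_d\}$ has order $d-1$.
\end{lemma}

\paragraph{The degree of a function}
Our second measure depends on coordinates. A \emph{box} is a product of open intervals, possibly unbounded. A \emph{slice} is obtained by fixing some coordinates. We write $x_J$ for the coordinates of $x$ in $J\subseteq[n]=\{1,\dots,n\}$, and $\R^J$ for the vectors supported on $J$.

Let $f$ be continuous on a box $B\subseteq\R^n$. For $x,x'\in B$, let $x^T$ agree with $x'$ on $T$ and with $x$ elsewhere, and set
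\[
\Delta_Jf(x,x')=\sum_{T\subseteq J}(-1)^{|J\setminus T|}f(x^T).
\]
A nonempty set $J$ is \emph{active} at $p$ if every box around $p$ contains points $x,x'$ with $\Delta_Jf(x,x')\ne0$. The empty set is active everywhere. For an open set $U\subseteq B$, the \emph{degree} $\deg_Uf$ is the largest size of a set that is active at some point of $U$. We abbreviate $\deg_Bf$ to $\deg f$. A set that is active for the restriction of $f$ to a slice is also active for $f$.

\begin{lemma}\label{lem:degree}
Let $f$ be continuous on a box $B$.
\begin{enumerate}
\item The following are equivalent: $\deg f\le k$; $\Delta_Jf=0$ for all $|J|>k$; $f$ is a sum of functions that each depend on at most $k$ coordinates.
\item If $\deg f\le k$ and $f(x')\ne0$, then for every $x\in B$ there is a set $T$ with $|T|\le k$ and $f(x^T)\neq 0$.
\item Let $\deg_Uf\le|J|$. On each box inside $U$, the value $\Delta_Jf(x,x')$ depends only on $x_J$ and $x'_J$. Hence $J$ is active at all or at none of the points of a connected subset of $U$ on which $x_J$ is constant. If $J$ is active at $p\in U$, then it stays active on every slice through $p$ that leaves the coordinates in $J$ free.
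\item If $\deg f\le k$ with $k\ge1$, and $f$ vanishes on a nonempty slice of $B$, then $f$ has degree at most $k-1$ on every parallel slice.
\end{enumerate}
\end{lemma}

\section{Neurons with few walls}\label{sec:walls}

\begin{definition}
The \emph{wall number} of a neuron $g=\max\{f_1,\dots,f_q\}$ is the least $M\ge1$ such that, for every $p\in\R^d$, the localizations $(f_1)_p,\dots,(f_q)_p,g_p$ are compatible with a common arrangement of at most $M$ hyperplanes. A \emph{$(q,M)$-network} is a network whose neurons have rank at most $q$ and wall number at most $M$.
\end{definition}

Every network is a $(q,M)$-network for some $q$ and $M$. If all neurons are compatible with one arrangement $\HH$, then so are all preactivations, and we can take $M=|\HH|$. In particular, the networks of \citet{grillo} have $M=O(d^2)$.

Small wall numbers do not restrict expressivity by themselves. Write a CPWL function as a signed sum of maxima of $d+1$ affine terms, and compute each maximum by a binary tree. A neuron of one tree bends only where two terms of that tree agree. The result is a $(2,\binom{d+1}{2})$-network.

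There are two ways to trade the depth of the tree for more complicated neurons. The second one uses Theorem~2 of \citet{zimmermann}: for every $b\ge3$, the maximum of $b$ numbers is computed by a ReLU network with two hidden layers, the first of which has width $\binom b2+b+1$.

\begin{proposition}\label{prop:upper}
For all $d\geq 2$ and $\ell\ge1$, the function $\max\{x_1,\dots,x_d\}$ is computed by
\begin{enumerate}
\item a $(\lceil d^{1/\ell}\rceil,\binom d2)$-network with $\ell$ hidden layers, and
\item a ReLU network with $2\ell$ hidden layers and wall numbers $2^{O(d^{1/\ell}\log d)}$.
\end{enumerate}
\end{proposition}

The rest of the paper shows that one of these two costs is unavoidable.

\section{From few walls to sparse walls}\label{sec:sparse}

Let $\varphi$ be constant on the chambers of $\HH$. We call a point $p$ \emph{critical of rank $n$} if $\ord\varphi_p=\rk\HH_p=n$. There are many ways to move from a critical point to another one.

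\begin{lemma}\label{lem:span}
Let $p$ be critical of rank $n\ge2$. The vectors $v$ such that $p+\varepsilon v$ is critical of rank $n-1$ for all small $\varepsilon>0$ span $\R^d/L_p$.
\end{lemma}

We use this lemma to run a random walk on critical points. In each step we draw two directions independently from a basis of such vectors. We walk along the first and keep the second as a future coordinate axis. A hyperplane that is transversal to many of the kept directions had many chances to be left behind by the walk. Thus, with good probability, every hyperplane through the final point involves few of the new coordinates.

\begin{proposition}\label{prop:sparse}
Let $g$ have order $n\ge2$ and be compatible with an arrangement $\HH$ of at most $M$ hyperplanes. Put $r=\lceil\log 2M\rceil$. There are a point $p$, an integer $t\ge(n-1)/4$ and an affine map $\iota\colon\R^t\to\R^d$ such that
\begin{enumerate}
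\item for each normal $a$ of a hyperplane in $\HH_p$, the function $s\mapsto\langle a,\iota(s)\rangle$ is not identically zero and depends on at most $r$ coordinates, and
\item $\deg(g_p\circ\iota)=t$.
\end{enumerate}
\end{proposition}

\section{Regions with sparse walls}\label{sec:regions}

Let $r\ge1$ be an integer. A map on a box $B$ is \emph{$r$-sparse} if its value is determined by the signs of at most $2^r$ affine functions, each of which depends on at most $r$ coordinates. A subset of $B$ is $r$-sparse if its indicator function is. A \emph{region} of a continuous function $f$ is a union of connected components of $\{f\ne0\}$. Equivalently, it is an open set on which $f$ has no zero and on whose boundary in $B$ the function $f$ vanishes. Being an $r$-sparse region is preserved when we pass to a slice or a smaller box. It is also preserved when we pass to a component, because the sets with a given sign pattern are convex.

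Our goal is to find a large slice in the closure of an $r$-sparse region. Some condition on the walls is needed: the function $1-\sum_i|x_i|$ has degree $1$ and a bounded region. The main lemma shows that, with sparse walls, many disjoint active sets of maximal size prevent a region from ending.

\begin{lemma}\label{lem:key}
Let $k,\kappa\ge1$ and $0\le j\le k$ be integers, and put $c=18kr^2$. Let $f$ be continuous on a box $B$ with $\deg f\le j$, and let $\Omega$ be an $r$-sparse region of $f$ with $\deg_\Omega f\le\kappa$. Suppose that $m>jc$ pairwise disjoint sets $J_1,\dots,J_m$ of size $\kappa$ are active at a point $a\in\Omega$, and let $Y$ be their union. Then for every $b\in B$ with $b_Y=a_Y$, there are arbitrarily small $u\in\R^Y$ with $b+u\in\Omega$.
\end{lemma}

The proof is a binary search on the segment from $a$ to $b$. At the median wall, we try to make $f$ nonzero by perturbing a few of the sets $J_i$. If this succeeds, then later and smaller perturbations cannot undo it, and we discard a quarter of the walls. If it fails, then $f$ vanishes on a small slice, so its degree drops on the neighboring slices and induction applies. The search has only $O(r)$ steps, which is why polynomially many sets $J_i$ suffice.

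If there are only few disjoint active sets of maximal size, then fixing them lowers the degree inside the region. Together, the two cases give the witnesses we need.

\begin{proposition}\label{prop:slice}
Let $f$ be continuous on $\R^n$ with $\deg f\le k$, where $k\ge1$. The closure of every nonempty $r$-sparse region of $f$ contains a slice that fixes at most $19k^4r^2$ coordinates.
\end{proposition}

The function $f$ need not be piecewise linear here, and this is what lets us treat any rank. The set on which a minimal winner set $W$ occurs is a region of the product $\prod_{i\notin W}(f_j-f_i)$, where $j\in W$. Two such regions give a large slice on which two different preactivations agree. Their difference then has smaller degree on all parallel slices, and we can iterate.

\begin{proposition}\label{prop:maxdegree}
Let $f_1,\dots,f_q$ be CPWL functions on $\R^n$ of degree at most $k$, where $k\ge1$. If the map $x\mapsto W(x)$ is $r$-sparse, then $\deg\max\{f_1,\dots,f_q\}\le20q^6k^5r^2$.
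\end{proposition}

\section{Doubly-logarithmic lower bound}\label{sec:bound}

Propositions~\ref{prop:sparse} and~\ref{prop:maxdegree} together limit what one neuron can do. The coordinates used in the proof depend on the neuron, but the conclusion does not refer to them.

\begin{proposition}\label{prop:neuron}
Consider a neuron of rank at most $q$ and wall number at most $M$, and put $r=\lceil\log2M\rceil$. If its preactivations have order less than an integer $k\ge1$, then its output has order less than $(2qr)^7k^5$.
\end{proposition}

Since the order does not grow under linear combinations, the bound can be iterated regardless of the width.

\begin{theorem}\label{thm:main}
A function computed by a $(q,M)$-network with $\ell$ hidden layers has order less than $(2q\log4M)^{2\cdot5^\ell}$. If it agrees with $\max\{x_1,\dots,x_d\}$ on $\R^d$, or just on $[0,1]^d$, then
\[
d\le(2q\log4M)^{2\cdot5^\ell}.
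\]
\end{theorem}

For $q=2$, this is a statement about all ReLU networks: at any fixed depth, a network for the maximum contains a neuron with wall number $2^{d^{\Omega(1)}}$.

\begin{corollary}\label{cor:loglog}
Fix $\varepsilon\in(0,1)$. If $q$ and $\log M$ are at most $2^{(\log d)^{1-\varepsilon}}$, then every $(q,M)$-network for $\max\{x_1,\dots,x_d\}$ has $\Omega(\log\log d)$ hidden layers.
\end{corollary}

\begin{corollary}\label{cor:iff}
Let $q(d)\ge2$ and $M(d)\ge\binom d2$ be integers. The functions $\max\{x_1,\dots,x_d\}$ have $(q(d),M(d))$-networks of bounded depth if and only if there is an $\varepsilon>0$ with $q(d)\log M(d)\ge d^\varepsilon$ for all large $d$.
\end{corollary}

\section{Conclusion and Limitations}

The lower bound of \citet{grillo} is an instance of a general constraint. A shallow network for the maximum needs a neuron that is complicated by itself, through its rank or through its walls, and no number of simpler neurons can replace it.

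Our bounds determine when bounded depth is possible, but they do not determine the rate. For ReLU networks with $\ell$ hidden layers, the best exponent of $d$ in $\log M$ lies between $1/(2\cdot5^\ell)$ and $1/\lfloor\ell/2\rfloor$. In particular, we do not decide whether $\log\log d$ is the true depth on the braid fan. Also, the wall number counts the walls of the preactivations as well as those of the output. This costs nothing when all neurons share a fan. We do not know whether the output alone suffices when they do not.

\appendix

\section{List of notation}\label{sec:notation}

\begin{tabular}{ll}
$\ell$, $q$, $M$ & Number of hidden layers, bound on the ranks, bound on the wall numbers\\
$r$ & Sparsity parameter, equal to $\lceil\log2M\rceil$ in the application\\
$\HH_p$, $L_p$ & Hyperplanes of $\HH$ through $p$, and the directions parallel to all of them\\
$f_p$, $\varphi_p$ & Localizations at $p$\\
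$\theta_H$, $\theta_S$ & Indicator function of a side of $H$, and the product of these over $S$\\
$\ord$ & Degree of a step function, or of a gradient, in the functions $\theta_H$\\
$\Delta_Jf$ & Mixed difference in the coordinates $J$\\
$\deg_Uf$ & Largest size of a set that is active at a point of $U$\\
$W(x)$ & Indices that attain the maximum at $x$
\end{tabular}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
(1) Write $\varphi$ as a polynomial of degree at most $n$ using an arrangement $\HH'\supseteq\HH$. Order $\HH'$ so that $\HH$ comes first. A broken circuit of $\HH'$ that lies in $\HH$ comes from a circuit in $\HH$, so every nbc set of $\HH$ is an nbc set of $\HH'$. Hence the expansion of $\varphi$ in the basis for $\HH$ is also its expansion in the basis for $\HH'$. By Theorem~\ref{thm:vg}, it only uses sets of size at most $n$. We have shown that the order of a nonzero $\varphi$ is the largest size of a set in its expansion.

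(2) Localizing at $p$ replaces each $\theta_H$ with $p\notin H$ by a constant, and translates $p$ to the origin. Thus $\ord\varphi_p\le n$. The other bound holds because nbc sets of $\HH_p$ have at most $\rk\HH_p$ elements.

(3) For $n=0$, take a point in a chamber. Otherwise, let $S$ be a set of size $n$ in the expansion of $\varphi$, and let $p$ be a generic point of $\bigcap S$. Then $\rk\HH_p=n$. Under localization, the terms $\theta_{S'}$ with $S'\not\subseteq\HH_p$ become polynomials of degree less than $n$. The remaining sets $S'$ are nbc sets of $\HH_p$. So the coefficient of $\theta_S$ is unchanged, and $\ord\varphi_p=n$.

Finally, the $i$-th partial derivative of the maximum is the product of the indicator functions of $\{x_i>x_j\}$ over $j\ne i$. These $d-1$ hyperplanes have independent normals. They form an nbc set of their own arrangement, so the product has order $d-1$.
\end{proof}

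\begin{proof}[Proof of Lemma~\ref{lem:degree}]
M\"obius inversion gives
\begin{equation}\label{eq:mobius}
f(x')=\sum_{J\subseteq[n]}\Delta_Jf(x,x').
\end{equation}
For fixed $x$, the term indexed by $J$ depends only on $x'_J$.

(1) The value $\Delta_Jf(x,x')$ is an alternating sum over the corners of a cuboid, and it is additive when the cuboid is subdivided. If it is nonzero, then repeated bisection gives nested cuboids with nonzero sums. They shrink to a point of $B$ at which $J$ is active. So the first condition implies the second. The second implies the third by \eqref{eq:mobius}. The third implies the first, since $\Delta_J$ annihilates every function that ignores a coordinate in $J$.

(2) By (1) and \eqref{eq:mobius}, $f(x')$ is a linear combination of the values $f(x^T)$ with $|T|\le k$.

(3) On a box inside $U$, we have $\Delta_{J\cup\{i\}}f=0$ for every $i\notin J$, by (1). This says that $\Delta_Jf(x,x')$ does not depend on $x_i$. The other assertions follow.

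(4) Choose $x$ in the slice on which $f$ vanishes. In \eqref{eq:mobius}, only sets $J$ that have size at most $k$ and contain a fixed coordinate contribute. On a parallel slice, each such term depends on at most $k-1$ coordinates.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For (1), use a tree of depth $\ell$ with $\lceil d^{1/\ell}\rceil$ children per node, repeating inputs if necessary. All preactivations and outputs are maxima of coordinates, so they are compatible with the $\binom d2$ hyperplanes $x_i=x_j$.

For (2), use such a tree with $b=\max\{3,\lceil d^{1/\ell}\rceil\}$ children per node. Replace each node by the network of \citet{zimmermann}, merging its output map into the next layer. The $O(b^2)$ first-layer hyperplanes of this network cut $\R^b$ into $2^{O(b\log b)}$ chambers. A second-layer neuron needs at most one further hyperplane per chamber. Hence each neuron and its preactivation are compatible with an arrangement of $2^{O(b\log b)}$ hyperplanes in $\R^b$. On a chamber of the hyperplanes $x_i=x_j$, the inputs of a node are $b$ coordinates of $x$. Pull the arrangement back along all $d^b$ choices of coordinates, and add the hyperplanes $x_i=x_j$. This gives $2^{O(b\log d)}$ hyperplanes.
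\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Replace $\varphi$ by $\varphi_p$ and divide out $L_p$. Now $p=0$, the ambient space is $\R^n$, and the hyperplanes are linear with intersection $\{0\}$. Suppose that all critical points of rank $n-1$ lie in the kernel of a linear form $\lambda\ne0$.

Let $E=\{\lambda=1\}$. No hyperplane of the arrangement contains $E$, so $\psi=\varphi|_E$ is a step function. Each $v\in E$ has $\rk\HH_v\le n-1$ and is not critical of rank $n-1$. By Lemma~\ref{lem:order}(1) and (2), $\varphi$ agrees near $v$ with a polynomial of degree at most $n-2$ in the $\theta_H$ with $H\in\HH_v$. So every localization of $\psi$ has order at most $n-2$. By Lemma~\ref{lem:order}(3) and (1), $\psi$ is a polynomial of degree at most $n-2$ in the restrictions $\theta_H|_E$. Both $\varphi$ and the $\theta_H$ are invariant under positive scaling, so $\varphi$ equals this polynomial on $\{\lambda>0\}$.

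The same argument applies on $\{\lambda<0\}$. Multiplying the two polynomials by the indicator functions of these half-spaces and adding them gives $\ord\varphi\le n-1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Let $\varphi$ be a partial derivative of $g$ of order $n$, and let $p_0$ be critical of rank $n$. Put $T=\lfloor n/2\rfloor$. For $j=1,\dots,T$, choose a basis $V_j$ of $\R^d/L_{p_{j-1}}$ among the vectors given by Lemma~\ref{lem:span}. Draw $w_j$ and $v_j$ independently and uniformly from $V_j$. Set $p_j=p_{j-1}+\varepsilon_jw_j$, with $\varepsilon_j>0$ so small that $p_j$ is critical of rank $n-j$ and $\HH_{p_j}\subseteq\HH_{p_{j-1}}$. We let $V_j$ depend only on $p_{j-1}$, and $\varepsilon_j$ only on $p_{j-1}$ and $w_j$. Let $p=p_T$.

\emph{The surviving hyperplanes are sparse.}
Fix $H\in\HH_{p_0}$. Let $N_j$ be the number of $i\le j$ for which $v_i$ is not parallel to $H$. Let $Z_j=2^{N_j}$ if $p_j\in H$, and $Z_j=0$ otherwise. If a fraction $\pi$ of $V_j$ is not parallel to $H$, then the expectation of $Z_j$ given the earlier steps is $(1-\pi)(1+\pi)Z_{j-1}\le Z_{j-1}$. Hence $Z_T$ has expectation at most $1$. By Markov's inequality and a union bound, the probability that some $H\in\HH_p$ has $N_T>r$ is at most $M2^{-r-1}\le1/4$.

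\emph{Many directions remain relevant.}
Condition on $w_1,\dots,w_T$. This fixes $p$ and all $V_j$, and the $v_j$ remain independent and uniform. The set $V_j$ has at most $n$ elements and spans $\R^d/L_p$, which has dimension $n-T\ge n/2$. So $v_j\notin L_p$ with probability at least $1/2$. With probability at least $1/2$, at least $T/2$ of the $v_j$ lie outside $L_p$.

There is therefore an outcome with both properties. Keep the vectors outside $L_p$ and call them $v_1,\dots,v_t$. Then $t\ge T/2\ge(n-1)/4$. After a generic rescaling of these vectors, $v_S=\sum_{i\in S}v_i$ lies outside $L_p$ for every nonempty $S\subseteq[t]$.

\emph{The mixed difference is nonzero.}
Put $G(x)=\sum_{S\subseteq[t]}(-1)^{t-|S|}g_p(x+v_S)$. One partial derivative of $G$, localized at the origin, is $\sum_S(-1)^{t-|S|}(\varphi_p)_{v_S}$. The term for $S=\emptyset$ has order $n-T$. Every other term has smaller order, by Lemma~\ref{lem:order}(2) and $v_S\notin L_p$. Hence $G$ is not identically zero. By continuity, there is an $x_0$ with $G(x_0)\ne0$ that is not orthogonal to any normal of $\HH_p$. The map $\iota(s)=x_0+\sum_is_iv_i$ satisfies (1). It satisfies (2) because $G(x_0)$ is a value of $\Delta_{[t]}(g_p\circ\iota)$.
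\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We use induction on $j$. For $j=0$, no nonempty set is active and there is nothing to prove. Let $j\ge1$, and suppose that the conclusion fails for $b$.

\medskip\noindent\emph{Step 1: Setup.}
For small $\eta>0$, consider
\[
F(s,y)=f\bigl(a+s(b-a)+y\bigr)\qquad\text{on the box }(-\eta,1+\eta)\times(-\eta,\eta)^Y,
\]
and write $\Omega$ also for the preimage of $\Omega$. Since $b-a$ vanishes on $Y$, each old coordinate is an affine function of one new coordinate. So $\Omega$ is an $r$-sparse region of $F$. Lemma~\ref{lem:degree}(1), applied to $B$ and to small boxes inside $\Omega$, gives $\deg F\le j$ and $\deg_\Omega F\le\kappa$. By Lemma~\ref{lem:degree}(3), all $J_i$ are active for $F$ at $(0,0)$. We choose $\eta$ so small that no point $(1,y)$ lies in $\Omega$. All perturbations below are small enough to stay in the box.

Each defining affine function of $\Omega$ that depends on $s$ vanishes on a graph $s=\tau(y)$. We call these functions $\tau$ \emph{thresholds}. There are at most $2^r$ of them, and each depends on at most $r$ coordinates. For fixed $y$, membership of $(s,y)$ in $\Omega$ is constant on every interval that contains no threshold value $\tau(y)$.

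Call $(s,y)$ \emph{good} if it lies in $\Omega$ and every $J_i$ with $y_{J_i}=0$ is active there. We use three facts.
\begin{enumerate}[label=(G\arabic*)]
\item The good points form an open set.
\item On a segment inside $\Omega$ with $y$ constant, all points are good or none is.
\item If $F(s,y)\ne0$ and $(s,y)$ is not good, then there is an index $i$ such that no nearby point $(s',y')$ with $y'_{J_i}=y_{J_i}$ is good.
\end{enumerate}
Facts (G1) and (G2) follow from Lemma~\ref{lem:degree}(3). For (G1), note that $y'_{J_i}=0$ implies $y_{J_i}=0$ when $y'$ is close to $y$. For (G3), if $(s,y)\notin\Omega$, then a neighborhood misses $\Omega$, because $\Omega$ is a region. Otherwise some $J_i$ with $y_{J_i}=0$ is inactive at $(s,y)$, and hence inactive nearby.

We will maintain a vector $y$ and a set $A\subseteq[m]$ such that $y_{J_i}=0$ for all $i\in A$. An \emph{$A$-perturbation} is a vector supported on $\bigcup_{i\in A}J_i$. A number $s$ is \emph{blocked} for $(y,A)$ if $(s,y+u)$ fails to be good for all sufficiently small $A$-perturbations $u$, including $u=0$. In that case, $s$ is also blocked for $(y+u,A')$ whenever $u$ is a sufficiently small $A$-perturbation and $A'\subseteq A$.

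\medskip\noindent\emph{Step 2: Probing one position.}
We claim the following. Let $|A|>(j-1)c+2k$, let $\gamma\in(0,1]$, and let $\varepsilon>0$. Then there are an $A$-perturbation $u$ with $\|u\|_\infty<\varepsilon$ and at most $k$ nonzero entries, and a set $A'\subseteq A$ with $|A'|\ge|A|-k-1$ and $u_{J_i}=0$ for $i\in A'$, such that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the point $(\gamma,y+u)$ is good;
\item some $\gamma'\in(\gamma-\varepsilon,\gamma)$ is blocked for $(y+u,A')$ and is not a threshold value at $y+u$.
\end{enumerate}

Call $s$ \emph{live} if $F(s,y+u)\ne0$ for arbitrarily small $A$-perturbations $u$. By Lemma~\ref{lem:degree}(2), these perturbations can then be chosen with at most $k$ nonzero entries.

If $\gamma$ is live, take such a $u$ and remove from $A$ the indices of the sets that it touches. If $(\gamma,y+u)$ is good, we have (a). Otherwise, also remove the index given by (G3). Then all numbers near $\gamma$ are blocked, and we have (b).

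Now let $\gamma$ not be live. For $\delta\in(0,\varepsilon)$, let $Q$ consist of the points $(s,y+u)$ where $|s-\gamma|<\delta$ and $u$ is an $A$-perturbation with $\|u\|_\infty<\delta$. This is a box in a slice. Choose $\delta$ so small that $F$ vanishes on $Q\cap\{s=\gamma\}$ and no threshold value at $y$ lies in $(\gamma-\delta,\gamma)$. Let $G=F|_Q$ and $Q^-=Q\cap\{s<\gamma\}$. Choose a set $J^*$ of size $\deg_{Q^-}G$ that is active for $G$ at a point $z\in Q^-$. Let $\gamma'$ be the $s$-coordinate of $z$.

If $\gamma'$ is not live, then it is blocked, and (b) holds with $u=0$. If it is live, choose $u$ with at most $k$ nonzero entries such that $F$ is nonzero at $a'=(\gamma',y+u)$. We take $u$ so small that $a'\in Q$ and $\gamma'$ is still not a threshold value. If $a'$ is not good, then (G3) gives (b) as before. It remains to rule out that $a'$ is good.

Suppose that it is. Let $A''$ be the set of $i\in A$ for which $J_i$ meets neither $J^*$ nor the support of $u$. Then $|A''|\ge|A|-2k>(j-1)c$, so $A''$ is nonempty. Put $B'=Q\cap\{s=\gamma'\}$. By Lemma~\ref{lem:degree}(3), each $J_i$ with $i\in A''$ is active for $G|_{B'}$ at $a'$.

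We have $|J^*|>\kappa$. Indeed, take a nonzero value of $\Delta_{J_i}G$ on $B'$, for some $i\in A''$, and increase $s$ from $\gamma'$ to $\gamma$ with the other coordinates fixed. The value tends to zero, because $G$ vanishes at $s=\gamma$. If $\deg_{Q^-}G\le\kappa$ held, the value would be constant by Lemma~\ref{lem:degree}(3).

Again by Lemma~\ref{lem:degree}(3), the set $J^*$ is active for $G$, and hence for $F$, at every point of $Q^-$ that agrees with $z$ on $J^*$. Since $\deg_\Omega F\le\kappa$, none of these points lies in $\Omega$. Let $b'\in B'$ agree with $z$ on $J^*$ and with $a'$ elsewhere. Then $b'+u'\notin\Omega$ for all small $A''$-perturbations $u'$. On the other hand, $\deg G|_{B'}\le j-1$ by Lemma~\ref{lem:degree}(4). The induction hypothesis applies to $G|_{B'}$, the region $\Omega\cap B'$, the points $a'$ and $b'$, and the sets $J_i$ with $i\in A''$. It gives arbitrarily small $A''$-perturbations $u'$ with $b'+u'\in\Omega$. This contradiction proves the claim.

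\medskip\noindent\emph{Step 3: Binary search.}
A \emph{state} is a tuple $(y,A,\alpha,\beta)$ with $0<\alpha<\beta<1$ such that $(\alpha,y)$ is good, $\beta$ is blocked for $(y,A)$, and neither $\alpha$ nor $\beta$ is a threshold value at $y$. Let $N$ be the number of thresholds with $\tau(y)\in(\alpha,\beta)$. Every state has $N\ge1$. Otherwise the segment from $(\alpha,y)$ to $(\beta,y)$ would lie in $\Omega$, and $(\beta,y)$ would be good by (G2).

To obtain a first state, start with $y=0$ and $A=[m]$. By (G1), there is a small $\alpha>0$ that is not a threshold value and for which $(\alpha,0)$ is good. Apply Step~2 with $\gamma=1$ and small $\varepsilon$. Outcome (a) is impossible by the choice of $\eta$, so $(u,A',\alpha,\gamma')$ is a state. It has $N\le2^r$.

Given a state, let $\gamma$ be a median of the $N$ threshold values, so that at most $N/2$ of them are smaller and at most $N/2$ are larger. We choose $\gamma$ among these values. Let $\mathcal T$ be the set of thresholds with $\tau(y)=\gamma$. Remove from $A$ every $i$ such that more than $|\mathcal T|/(2k)$ members of $\mathcal T$ depend on a coordinate in $J_i$. Each threshold depends on at most $r$ coordinates, so this removes at most $2kr$ indices. Afterwards, an $A$-perturbation with at most $k$ nonzero entries changes the value of at most $|\mathcal T|/2$ members of $\mathcal T$.

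Apply Step~2 at $\gamma$, and replace $(y,A)$ by $(y+u,A')$. We take $\varepsilon<\gamma-\alpha$ so small that the conditions on $\alpha$ and $\beta$ are preserved, as are all strict inequalities between a threshold value and one of $\alpha,\beta,\gamma$. In case (a), use (G1) to replace $\alpha$ by a number slightly above $\gamma$. In case (b), replace $\beta$ by $\gamma'$. This gives a new state.

Let $N'$ be the number of thresholds of the old interval that were strictly on the retained side of $\gamma$. The new interval contains at most these and the members of $\mathcal T$ whose value changed. Since $N'\le N/2$ and $N'+|\mathcal T|\le N$, their number is at most $N'+|\mathcal T|/2\le3N/4$. After $3r$ rounds, we reach a state with $N\le2^r(3/4)^{3r}<1$, which is impossible.

It remains to check that $A$ stays large enough for Step~2. We apply that step at most $3r+1\le4r$ times, and each round removes at most $2kr+k+1\le4kr$ indices. So at all times $|A|\ge m-16kr^2>(j-1)c+2k$.
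\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slice}]
We may assume that the region $\Omega$ is connected. Put $m=18k^2r^2+1$. We show by induction on $\kappa\le k$ that if $\deg_\Omega f\le\kappa$, then $\overline\Omega$ contains a slice fixing at most $\kappa km$ coordinates. The case $\kappa=k$ gives the proposition.

If $\kappa=0$, then $f$ is a nonzero constant on $\Omega$. So $\Omega$ has no boundary and equals $\R^n$.

Let $\kappa\ge1$. Choose a point $a\in\Omega$ and pairwise disjoint sets $J_1,\dots,J_\nu$ of size $\kappa$ that are active at $a$, with $\nu\in\{0,\dots,m\}$ as large as possible. Let $Y$ be their union. The slice $E=\{x:x_Y=a_Y\}$ fixes at most $km$ coordinates. If $\nu=m$, then $E\subseteq\overline\Omega$ by Lemma~\ref{lem:key} with $j=k$.

If $\nu<m$, let $\Omega'$ be the component of $\Omega\cap E$ that contains $a$. By Lemma~\ref{lem:degree}(3), the sets $J_1,\dots,J_\nu$ are active for $f$ at every point of $\Omega'$. A set of size $\kappa$ that is active for $f|_E$ at a point of $\Omega'$ would be disjoint from all of them, contradicting the choice of $\nu$. Hence $\deg_{\Omega'}f|_E\le\kappa-1$, and the induction hypothesis applies to $f|_E$ and $\Omega'$.
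\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:maxdegree}]
Let $g$ be the maximum, and put
\[
C=19(qk)^4r^2,\qquad \Pi=\sum_{i<i'}\deg(f_i-f_{i'})\le q^2k/2.
\]
We prove $\deg g\le k+2C\Pi$ by induction on $\Pi$, for all families of at most $q$ functions. This gives $\deg g\le k+19q^6k^5r^2\le20q^6k^5r^2$.

Let $J$ be active for $g$ at a point $p$. Then $J$ is active for $g_p=\max_{i\in W(p)}(f_i)_p$ at the origin. Localization does not increase degrees, as one sees by localizing each term of \eqref{eq:mobius}. The winner set of the localized family at $x$ is $W(p+\varepsilon x)$ for small $\varepsilon>0$. It is determined by the signs at $x$ of the linear parts of the defining affine functions that vanish at $p$, so it is again $r$-sparse. We may therefore assume that all $f_i$ are positively homogeneous.

If some index wins everywhere, then $|J|\le k$. Otherwise, take an inclusion-minimal winner set $W$ and an index $j\in W$. Since $j$ loses somewhere, there is an inclusion-minimal winner set $W'$ with $j\notin W'$. Pick $j'\in W'$. The functions $f_j$ and $f_{j'}$ are different.

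Let $\Omega=\{x:W(x)=W\}$. By minimality, $\Omega=\{x:W(x)\subseteq W\}$, so $\Omega$ is open. At a boundary point of $\Omega$, the winner set strictly contains $W$. Thus the function
\[
f=\prod_{i\notin W}(f_j-f_i)
\]
is positive on $\Omega$ and zero on its boundary, and $\Omega$ is an $r$-sparse region of $f$. Lemma~\ref{lem:degree}(1) gives $\deg f\le qk$. By Proposition~\ref{prop:slice}, $\overline\Omega$ contains a slice that fixes a set $X$ of at most $C$ coordinates. The set $\overline\Omega$ is closed and invariant under positive scaling, so it also contains $\{x_X=0\}$. On this slice, $f_j=g$. In the same way, $f_{j'}=g$ on a slice $\{x_{X'}=0\}$ with $|X'|\le C$.

Put $Z=X\cup X'$. The nonzero function $f_j-f_{j'}$ vanishes on $\{x_Z=0\}$. In particular, its degree is positive, so this case does not occur for $\Pi=0$. By Lemma~\ref{lem:degree}(4), its degree is strictly smaller on every slice that fixes $Z$. The degrees of the other differences do not increase. By induction, $g$ has degree at most $k+2C(\Pi-1)$ on every such slice. A nonzero value of $\Delta_Jg$ is a signed sum of values of $\Delta_{J\setminus Z}g$ on such slices. Hence $|J\setminus Z|\le k+2C(\Pi-1)$, and $|J|\le k+2C\Pi$.
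\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neuron}]
Let $g$ be the output and $n=\ord g$. We may assume $n\ge2$. By Lemma~\ref{lem:order}(3), some localization of $g$ has order $n$. Localize all functions at that point and discard the preactivations that lose there. By Lemma~\ref{lem:order}(2), the orders of the preactivations do not increase. Now $g$ and all $f_i$ are compatible with one arrangement $\HH$ of at most $M$ hyperplanes.

Take $p$, $t$ and $\iota$ from Proposition~\ref{prop:sparse}, and translate $p$ to the origin. Then $g_p$ and the $(f_i)_p$ are compatible with $\HH_p$. Put $F_i=(f_i)_p\circ\iota$ for $i\in W(p)$, so that $g_p\circ\iota=\max_iF_i$.

The function $g_p-(f_i)_p$ is nonnegative and affine on each face of $\HH_p$. Faces are relatively open, so on each face this function is either zero everywhere or positive everywhere. Hence the winner set of the $F_i$ is determined by the signs of the functions $\langle a,\iota(s)\rangle$. There are at most $M\le2^r$ of them, and so the winner set is $r$-sparse.

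Next we bound $\deg F_i$. Outside the hyperplanes of $\HH_p$, homogeneity gives $(f_i)_p(x)=\langle x,\nabla(f_i)_p(x)\rangle$. By Lemma~\ref{lem:order}, each entry of the gradient is a polynomial of degree at most $k-1$ in the $\theta_H$ with $H\in\HH_p$. So, outside finitely many hyperplanes of $\R^t$, the function $F_i$ is a sum of functions that each depend on at most $(k-1)r+1\le kr$ coordinates. For $|J|>kr$, this shows that $\Delta_JF_i$ vanishes at generic pairs of points, and by continuity at all pairs. Thus $\deg F_i\le kr$.

Proposition~\ref{prop:maxdegree} now gives $t\le20q^6k^5r^7$. Therefore $n\le4t+1\le81q^6k^5r^7<(2qr)^7k^5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\lceil\log2M\rceil\le\log4M$. Define $k_0=1$ and $k_j=(2qr)^7k_{j-1}^5$. Affine functions have order less than $k_0$. By Proposition~\ref{prop:neuron} and induction on $j$, every affine function of the input and of the neurons in the first $j$ layers has order less than $k_j$. The first assertion follows from
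\[
k_\ell=(2qr)^{7(5^\ell-1)/4}\le(2q\log4M)^{2\cdot5^\ell}.
\]
If the network agrees with the maximum on $[0,1]^d$, then its localization at $(\frac12,\dots,\frac12)$ is the maximum function. By Lemma~\ref{lem:order}, its order is at least $d-1$. Hence $d\le k_\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loglog}]
Taking logarithms in Theorem~\ref{thm:main} gives $\log d\le2\cdot5^\ell\cdot O((\log d)^{1-\varepsilon})$. So $\ell\ge\varepsilon\log_5\log d-O(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Necessity follows from Theorem~\ref{thm:main}. Conversely, let $\ell=\lceil4/\varepsilon\rceil$. For each large $d$, we have $q(d)\ge d^{\varepsilon/2}$ or $\log M(d)\ge d^{\varepsilon/2}$. Proposition~\ref{prop:upper}(1) applies in the first case, and Proposition~\ref{prop:upper}(2) in the second. Both give at most $2\ell$ hidden layers. For the finitely many remaining values of $d$, use the binary tree.
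\end{proof}

\end{document}
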